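# Optimal thinning of hard core point processes with short rotation: minimum cuts and locality in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Van Lieshout's Markov decision problem for thinning a marked point pattern with hard core births. We assume a short rotation: a tree that has grown for one period is ready to be felled. The birth intensity and the discount factor $\alpha<1$ are unrestricted. We show that the optimal reward is supermodular, give an exact formula for it in terms of rents, and approximate it by a minimum cut of quasi-polynomial size. Our main result is that, when the gains from postponing the harvest are independent with a common continuous distribution, the exact optimal decisions are local. In a large square, the expected number of trees whose fate can be changed from outside is negligible compared with the area. For stationary births, the optimal policies in growing windows therefore converge to a single translation equivariant policy. Locality can fail in three dimensions or for identical trees, and is not uniform in $\alpha$. If some trees need two periods to ripen, computing the optimal reward is NP-hard.

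## 1. Introduction

In a Markov decision process, a controller observes a state $X_t$, takes an action $Y_t$ and earns a reward $r(X_t,Y_t)$. The pair $(X_t,Y_t)$ determines the law of the next state. The aim is to attain

$$v^*_\alpha(x)=\sup_\phi\ \mathbb E^\phi_x\Big[\sum_{t\ge0}\alpha^t r(X_t,Y_t)\Big],$$

where $\phi$ ranges over all policies. For bounded rewards, $v^*_\alpha$ is the unique bounded solution of the optimality equation [3]. That equation says little about the shape of an optimal policy when the state has many interacting components.

Van Lieshout [19] introduced a problem of this type in which the states are patterns of trees marked by size and the actions are thinnings. For Poisson births and logistic growth, she proved that it is optimal to fell every tree above a fixed size, a rule known as French thinning. When retained trees prevent births nearby, she obtained upper and lower bounds on the optimal reward, which lie far apart in her dense example, and left the optimal policy open. Tree-level policies under competition have mostly been studied by simulation, for example in [10].

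With interaction, one may ask whether the best decision for a tree can be read off from its surroundings at all. Discounting does not settle this. All trees are treated simultaneously, so a chain of near ties can carry influence arbitrarily far within a single epoch.

We answer the question for the hard core model with short rotation, at every birth intensity. Under this assumption the optimal reward is supermodular and equals a minimum over rents (Theorem 1). If, in addition, the gains from waiting are independent with a common continuous distribution, the optimal decisions in the plane are local (Theorem 2). The bound is uniform in the tree locations and in the birth process. Since the statement can fail in $\mathbb R^3$ at arbitrarily small birth intensities, it is not a consequence of weak interaction.

The locality results for decision problems that we know of either restrict the strength of the interaction [9, 11, 12] or concern the value of a given local policy [21]. For static hard core thinnings of maximal volume, Hirsch and Last [14] proved uniqueness in subcritical and barely supercritical regimes.

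Our mechanism is that of Imry and Ma [16] and Aizenman and Wehr [2]: in the plane, the fluctuations of a random field in a square are as large as the influence of its boundary. Quantitative versions are due to Chatterjee [4], Aizenman and Peled [1], Ding and Xia [7] and Dario, Harel and Peled [6]; see [17] for a recent lattice model with hard core exclusion. These works concern static spin systems. Here the interaction is the unknown solution of an optimality equation and need not have finite range. The outside world also acts through all future births and decisions. The main new step is to enclose all these influences between two coupled optimality equations whose solutions differ by a boundary term. We then perturb the marks and iterate over scales, following ideas of [1, 6]. The lattice arguments go back to Topkis [24].

Section 2 defines the model and derives the optimal reward. Section 3 proves locality and constructs the optimal policy on the whole plane. Section 4 examines the assumptions. In particular, it exhibits windows of diameter of order $1/(1-\alpha)$ in which the optimal action is to fell everything or nothing. We close with some open questions.

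## 2. Hard core model with short rotation

### 2.1 Definition of the model

We follow [19, Section 3], with unit price. Let $W\subset\mathbb R^2$ be compact and let $K>0$. A pattern is *hard core* if all its interpoint distances exceed $K$. The states are hard core patterns in $W$ with marks in $[0,K]$. Write $M(\mathbf c)$ for the sum of the marks of a pattern $\mathbf c$, and $U(\mathbf c)$ for the union of the closed balls of radius $K$ around its points.

In state $\mathbf x$, the controller retains a subset $\mathbf a\subset\mathbf x$ and earns $M(\mathbf x\setminus\mathbf a)$. The next state has two parts.

- *Survivors.* Each tree of $\mathbf a$ dies independently with probability $p_d\in(0,1)$. Otherwise its mark $m$ grows to $g(m)$, where $g:[0,K]\to[0,K]$ is continuous and $g(m)\ge m$.
- *Seedlings.* A fresh copy of a hard core point process $B$ on $W$ is drawn and marked independently with law $\nu$. The points of $B[\mathbf a]=B\setminus U(\mathbf a)$ are added.

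The law of $B$ is arbitrary. Fix $\alpha\in(0,1)$ and put

$$q=\alpha(1-p_d),\qquad w(m)=q\,g(m)-m .$$

Thus $w(m)$ is the expected gain from postponing the harvest of a tree by one period. Write $w(\mathbf a)$ for the sum of $w$ over the marks of $\mathbf a$, and let

$$I=\{m\in[0,K]:\ w(g^{(n)}(m))\le0\ \text{ for all } n\ge1\}.$$

The *short rotation assumption* is

**(S)** $\nu(I)=1$, and the marks of the initial pattern lie in $I$.

It says that a tree which has grown once would be felled even without competition. Whether to let it grow that once remains to be decided. For logistic growth, $g(m)=K/(1+(K/m-1)e^{-\lambda})$, a mark $m>0$ lies in $I$ exactly when

$$(K/m-1)(q-e^{-\lambda})\le(1-q)e^{\lambda}.$$

Hence (S) holds if the marks are bounded away from zero and the growth $\lambda$ per period is large enough.

For a function $F$ of unmarked finite hard core patterns in the plane, and a marked hard core pattern $\mathbf c$, set

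$$\widehat F(\mathbf c)=M(\mathbf c)+\max_{\mathbf a\subset\mathbf c}\{w(\mathbf a)+F(\mathbf a)\},\qquad TF(\mathbf a)=\alpha\,\mathbb E\,\widehat F(B[\mathbf a]).$$

The function $\widehat F$ is increasing under inclusion, so $TF$ is decreasing. If $F$ is decreasing, then

$$0\le\widehat F(\mathbf c\cup\{(x,m)\})-\widehat F(\mathbf c)\le\max\{m,qg(m)\}\le K. \tag{1}$$

The operator $T$ is an $\alpha$-contraction on bounded measurable functions. Let $Q=\lim_n T^n0$ be its fixed point.

**Lemma 1.** *Under (S), $v^*_\alpha=\widehat Q$. The optimal actions in state $\mathbf x$ are the maximisers of $w(\mathbf a)+Q(\mathbf a)$ over $\mathbf a\subset\mathbf x$. It is optimal to fell all survivors.*

**Proof.** Since $g(I)\subset I$, the marks stay in $I$. Let $S$ be the pattern of survivors from $\mathbf a$. As $w\le0$ on $S$ and $Q$ is decreasing, the points of $S$ may be omitted from the maximum defining $\widehat Q(S\cup B[\mathbf a])$. This quantity therefore equals $M(S)+\widehat Q(B[\mathbf a])$. Moreover, $\alpha\mathbb EM(S)-M(\mathbf a)=w(\mathbf a)$. Hence

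$$M(\mathbf x\setminus\mathbf a)+\alpha\mathbb E\widehat Q(S\cup B[\mathbf a])=M(\mathbf x)+w(\mathbf a)+Q(\mathbf a).$$

Maximising over $\mathbf a$ shows that the bounded function $\widehat Q$ solves the optimality equation. $\square$

Under (S) we consider only policies that fell all survivors. Let $B_1,B_2,\dots$ be the successive copies of $B$, put $B_0=\mathbf x$, and let $\mathcal F_t=\sigma(B_1,\dots,B_t)$. Suppose that $Z_0=\mathbf x$, that $A_t\subset Z_t$ is $\mathcal F_t$-measurable, and that $Z_{t+1}=B_{t+1}[A_t]$. The discounted total expected reward then satisfies

$$\mathbb E\sum_{t\ge0}\alpha^t\{M(Z_t)+w(A_t)\}\le v^*_\alpha(\mathbf x), \tag{2}$$

with equality if each $A_t$ maximises $w+Q$. This follows by iterating $M(Z_t)+w(A_t)+\alpha\mathbb E[\widehat Q(Z_{t+1})\mid\mathcal F_t]\le\widehat Q(Z_t)$.

### 2.2 Optimal policy and reward

For a tree $i\in\mathbf x$ with mark $m_i$, define its *threshold*

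$$\theta_i=\max_{\mathbf a\subset\mathbf x\setminus i}\{w(\mathbf a)+Q(\mathbf a)\}-\max_{\mathbf a\subset\mathbf x\setminus i}\{w(\mathbf a)+Q(\mathbf a\cup i)\}\ \ge 0. \tag{3}$$

It does not depend on $m_i$. Every optimal action retains $i$ if $w(m_i)>\theta_i$ and fells it if $w(m_i)<\theta_i$. For logistic growth, $w$ is strictly concave and $w(0)=0$. A positive threshold thus makes small as well as large marks unprofitable, so that German thinning (from below) and French thinning occur together.

Write $i\to j$ if $i\in B_t$ and $j\in B_{t+1}$ are at distance at most $K$. A *tariff* $\rho$ assigns to each such pair an $\mathcal F_{t+1}$-measurable amount $\rho_{ij}\in[0,K]$. The *rent* of $i\in B_t$ and the *compensation* of $j$ are

$$r_i=\alpha\,\mathbb E\Big[\sum_{j:\,i\to j}\rho_{ij}\ \Big|\ \mathcal F_t\Big],\qquad \tau_j=\sum_{i:\,i\to j}\rho_{ij}.$$

A function $F$ is *supermodular* if $F(\mathbf a)+F(\mathbf a')\le F(\mathbf a\cap\mathbf a')+F(\mathbf a\cup\mathbf a')$ for any two subsets of a hard core pattern.

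**Theorem 1.** *Under (S), the functions $Q$ and $v^*_\alpha$ are supermodular, and*

$$v^*_\alpha(\mathbf x)=\min_\rho\ \mathbb E\sum_{t\ge0}\alpha^t\sum_{i\in B_t}\max\{\tau_i,\ m_i,\ q\,g(m_i)-r_i\}. \tag{4}$$

*For a minimising tariff, an optimal policy almost surely retains $i\in Z_t$ if $w(m_i)>r_i$ and fells it if $w(m_i)<r_i$.*

The tariff $\rho=0$ gives the infinite horizon upper bound of [19]. Formula (4) shows that rents close the gap completely.

**Proof.** Let $F$ be supermodular. Take maximisers for $\widehat F(\mathbf c)$ and $\widehat F(\mathbf c')$. Their intersection and union are admissible for $\mathbf c\cap\mathbf c'$ and $\mathbf c\cup\mathbf c'$, so $\widehat F$ is supermodular. Furthermore,

$$B[\mathbf a]\cap B[\mathbf a']=B[\mathbf a\cup\mathbf a'],\qquad B[\mathbf a]\cup B[\mathbf a']\subset B[\mathbf a\cap\mathbf a'].$$

As $\widehat F$ is increasing, $TF$ is supermodular. The first claim follows by iteration.

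A *plan* assigns to each $j\in B_t$ two $\mathcal F_t$-measurable numbers $0\le y_j\le z_j\le1$. A policy gives a plan in which $z_j$ and $y_j$ are the indicators of $j\in Z_t$ and $j\in A_t$. Put

$$\Pi(y,z)=\mathbb E\sum_t\alpha^t\sum_{j\in B_t}\Big\{m_jz_j+w(m_j)y_j-K\sum_{i\to j}(y_i+z_j-1)^+\Big\}.$$

We claim that $\max\Pi=v^*_\alpha(\mathbf x)$. The plan of an optimal policy attains this value, so only the upper bound needs proof.

First consider a plan with values in $\{0,1\}$. For each $j$ that incurs a penalty, reset $y_j=z_j=0$. This loses at most $K$ and saves at least $K$, and the new plan is adapted and incurs no penalty. Taking $A_t=\{j\in B_t:y_j=1\}$, we have $\{j\in B_t:z_j=1\}\subset Z_t$. So (2) gives $\Pi\le v^*_\alpha(\mathbf x)$.

For a general plan and $u\in(0,1)$, round a variable to one if it exceeds $u$ when $t$ is even, and if it exceeds $1-u$ when $t$ is odd. Round it to zero otherwise. The result is again a plan. Averaged over $u$, each variable keeps its value. For $i\to j$, the set of $u$ for which $y_i$ and $z_j$ are both rounded to one has length $(y_i+z_j-1)^+$. Thus $\Pi(y,z)$ is an average of values of plans in $\{0,1\}$, and the claim follows.

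Next, let

$$\begin{aligned}\mathcal L(y,z,\rho)&=\mathbb E\sum_t\alpha^t\sum_{j\in B_t}\Big\{m_jz_j+w(m_j)y_j+\sum_{i\to j}\rho_{ij}(1-y_i-z_j)\Big\}\\&=\mathbb E\sum_t\alpha^t\sum_{j\in B_t}\big\{\tau_j+(m_j-\tau_j)z_j+(w(m_j)-r_j)y_j\big\}.\end{aligned}$$

By the first line, $\min_\rho\mathcal L=\Pi$. By the second, the maximum of $\mathcal L$ over plans is the expectation in (4). Enumerate the points of each $B_t$ measurably. Plans and tariffs then form convex, weakly compact subsets of $L^2$ spaces with weights $\alpha^t$, and $\mathcal L$ is affine and continuous in each argument. The minimax theorem [22] yields (4), with the minimum attained.

Finally, let $\rho$ be a minimiser and $(y,z)$ the plan of an optimal policy. Then $\mathcal L(y,z,\rho)\ge\Pi(y,z)=v^*_\alpha(\mathbf x)$. Hence $(y,z)$ almost surely maximises every summand in the second line. For $z_j=1$ this is the last assertion. $\square$

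**Corollary 1.** *Assume (S) and fix $\alpha$. Let $n\ge2$ bound the size of a hard core pattern in $W$, and let $0<\epsilon<1$. Given samples of $B$, one can estimate $v^*_\alpha(\mathbf x)$ with mean absolute error at most $\epsilon K$ by a single minimum cut in a graph of size $\exp(O(\log^2(n/\epsilon)))$.*

**Proof.** We use sparse sampling [18]. Take an $N$-ary tree of depth $d$. Attach $\mathbf x$ to the root and independent copies $B_u$ of $B$ to the other nodes. Put $F_u=0$ at the leaves, and elsewhere let

$$F_u(\mathbf a)=\frac\alpha N\sum_{u'\text{ child of }u}\widehat F_{u'}(B_{u'}[\mathbf a]).$$

On the patterns concerned, $Q$ and $\widehat Q$ lie in $[0,V]$, where $V=Kn/(1-\alpha)$. Let $e_k$ be the mean of $\max_{\mathbf a\subset B_u}|F_u(\mathbf a)-Q(\mathbf a)|$ at height $k$. Hoeffding's bound for a maximum over at most $2^n$ subsets gives $e_k\le\alpha e_{k-1}+V\sqrt{n/N}$, and $e_0\le V$. So $\widehat F_{\rm root}(\mathbf x)$ has the required accuracy for some $N=O(n^3/\epsilon^2)$ and $d=O(\log(n/\epsilon))$.

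By the resetting argument above, $\widehat F_{\rm root}(\mathbf x)$ is the maximum over $\{0,1\}$-valued plans of the analogue of $\Pi$ on the tree. Replace each variable at odd depth by its complement. Every penalty, and every constraint $y_j\le z_j$, then charges the event that one given variable is one and another is zero. The remaining terms are linear. This is a minimum cut problem [20] with $O(nN^d)$ vertices. $\square$

## 3. Locality of the optimal policy

### 3.1 Bounds for the thresholds

Keep $K,\alpha,p_d,g$ and $\nu$ fixed, with $\nu(I)=1$. Let $\Lambda$ be a square or a ball. Fix a hard core pattern $\mathbf x$ in $\Lambda$ with marks in $I$, and the law of the births in $\Lambda$. An *environment* consists of

- a compact window;
- a birth process on it whose restriction to $\Lambda$ has the given law;
- a state with marks in $I$ whose restriction to $\Lambda$ is $\mathbf x$.

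For $i\in\mathbf x$, let $J_i(\Lambda)$ be the smallest closed interval that contains the threshold $\theta_i$ of every environment. We say that $i$ is *decided by* $\Lambda$ if $w(m_i)\notin J_i(\Lambda)$. In that case, all optimal actions in all environments treat $i$ in the same way. Write $D(\Lambda)$ for the set of undecided trees. Enlarging $\Lambda$ leaves fewer environments, so

$$J_i(\Lambda)\subset J_i(\Lambda')\qquad\text{if } i\in\Lambda'\subset\Lambda. \tag{5}$$

The threshold is a Borel function of the state and the birth law. The end points of $J_i(\Lambda)$ are therefore universally measurable in $\mathbf x$ [3, Chapter 7].

Now let $\Lambda$ be a half-open square of side $LK$, with $L\in\mathbb N$. Let $\Gamma$ be the set of points of $\Lambda$ at distance at most $K$ from its complement, and put $\Lambda^\circ=\Lambda\setminus\Gamma$. A square of side $K$ contains at most four points of a hard core pattern. Hence $\Lambda$ contains at most $4L^2$ and $\Gamma$ at most $16L$. A closed ball of radius $K$ contains at most five.

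For hard core $\mathbf a\subset\Lambda$, consider the coupled equations

$$\begin{aligned}Q^+(\mathbf a)&=\alpha\,\mathbb E\,\widehat Q^-(B[\mathbf a]\cap\Lambda^\circ),\\ Q^-(\mathbf a)&=\alpha\,\mathbb E\,\widehat Q^+(B[\mathbf a]\cap\Lambda)-5K|\mathbf a\cap\Gamma|.\end{aligned} \tag{6}$$

The signs alternate because conditions that favour retention now disfavour it one period later. By contraction, (6) has a unique bounded solution. Both components are decreasing, and neither depends on the environment. Define $\theta_i^\pm$ by (3) with $Q^\pm$ in place of $Q$.

**Lemma 2.** *For every $i\in\mathbf x$, $J_i(\Lambda)\subset[\theta_i^+,\theta_i^-]$. Moreover, $\|Q^+-Q^-\|_\infty\le\gamma L$, where $\gamma=96K/(1-\alpha)$.*

**Proof.** Fix an environment. For a pattern $\mathbf a$ in the plane and $\mathbf a'\subset\Lambda$, write

$$\mathbf a\wedge\mathbf a'=\mathbf a\cap(\mathbf a'\cup\Lambda^c),\qquad \mathbf a\vee\mathbf a'=(\mathbf a\cap\Lambda)\cup\mathbf a'.$$

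We claim that, whenever $\mathbf a\cup\mathbf a'$ is hard core,

$$Q(\mathbf a)+Q^+(\mathbf a')\le Q(\mathbf a\wedge\mathbf a')+Q^+(\mathbf a\vee\mathbf a'), \tag{7}$$

$$Q(\mathbf a)+Q^-(\mathbf a')\le Q(\mathbf a\cup\mathbf a')+Q^-(\mathbf a\cap\mathbf a'). \tag{8}$$

Iterate $T$ and (6) simultaneously, starting from zero. Suppose that the current iterates $F,F^+,F^-$, which are decreasing, satisfy (7) and (8). Then so do $\widehat F,\widehat F^+,\widehat F^-$. Indeed, all four set operations are monotone and may be applied to maximisers, and the additive terms $M$ and $w$ agree on the two sides.

To obtain (7) for the next iterates, apply (8) for $\widehat F,\widehat F^-$ to $\mathbf c=B[\mathbf a]$ and $\mathbf c'=B[\mathbf a']\cap\Lambda^\circ$. A tree outside $\Lambda$ cannot block a birth in $\Lambda^\circ$. Therefore

$$\mathbf c\cup\mathbf c'\subset B[\mathbf a\wedge\mathbf a'],\qquad \mathbf c\cap\mathbf c'=B[\mathbf a\vee\mathbf a']\cap\Lambda^\circ .$$

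Use that $\widehat F$ is increasing and take expectations.

To obtain (8), apply (7) for $\widehat F,\widehat F^+$ to $\mathbf c=B[\mathbf a]$ and $\mathbf c'=B[\mathbf a']\cap\Lambda$. Here $\mathbf c\vee\mathbf c'\subset B[\mathbf a\cap\mathbf a']\cap\Lambda$. The pattern $\mathbf c\wedge\mathbf c'$ consists of $B[\mathbf a\cup\mathbf a']$ and some points outside $\Lambda$, each within distance $K$ of $(\mathbf a'\setminus\mathbf a)\cap\Gamma$. By (1),

$$\widehat F(\mathbf c\wedge\mathbf c')\le\widehat F(B[\mathbf a\cup\mathbf a'])+5K|(\mathbf a'\setminus\mathbf a)\cap\Gamma|.$$

After taking expectations, the last term is absorbed by the difference between the penalties for $\mathbf a'$ and $\mathbf a\cap\mathbf a'$ in (6). Passing to the limit proves (7) and (8).

In (7), let $\mathbf a\ni i$ attain the second maximum in the definition of $\theta_i$, and let $\mathbf a'\not\ni i$ attain the first maximum for $\theta_i^+$. Since $i\notin\mathbf a\wedge\mathbf a'$ and $i\in\mathbf a\vee\mathbf a'$, we get $\theta_i^+\le\theta_i$. Likewise, (8) with maximisers $\mathbf a\not\ni i$ and $\mathbf a'\ni i$ gives $\theta_i\le\theta_i^-$.

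Finally, (1) and (6) imply

$$\|Q^+-Q^-\|_\infty\le\alpha\|Q^+-Q^-\|_\infty+16L\,(K+5K).\qquad\square$$

### 3.2 Locality in the plane

Fix the locations in $\Lambda$ and give them independent marks with a law $\nu_0$ on $I$, which may differ from $\nu$. Let $H$ be the distribution function of $w(m)$ when $m$ has law $\nu_0$.

**Theorem 2.** *Assume that $\nu(I)=\nu_0(I)=1$ and that $H$ is continuous. There is a function $\varepsilon(L)$, depending only on $K$, $\alpha$ and $H$ and tending to zero as $L\to\infty$, such that*

$$\mathbb E|D(\Lambda)|\le\varepsilon(L)\,L^2$$

*for every half-open square $\Lambda$ of side $LK$, every hard core set of locations in $\Lambda$ and every birth process. If the growth is logistic and $\nu_0$ has a bounded density, one may take $\varepsilon(L)=O((\log\log L)^{-1/8})$.*

The seedlings have independent marks given their locations, whatever the policy. With $\nu_0=\nu$, the theorem therefore applies at every decision epoch with the same function $\varepsilon$. For logistic growth, $H$ is continuous as soon as $\nu_0$ has no atoms. We have not tried to optimise the rate.

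**Proof.** Fix $\delta\in(0,1)$. Write $H(J)$ for the mass that $H$ gives to an interval $J$, and let

$$\eta=\inf\Big\{\int_JH(u)(1-H(u))\,du:\ H(J)\ge\delta\Big\}.$$

Such an interval contains a subinterval of mass $\delta/3$ on which $H(1-H)\ge\delta/6$. As $H$ is uniformly continuous, $\eta>0$. Put

$$C=\frac{\gamma}{\delta\eta},\qquad p=\tfrac14e^{-4C^2/3}.$$

*Step 1: one scale.* We show that the event $E=\{|D(\Lambda)|\le24\delta L^2\}$ satisfies

$$\mathbb P(E)\ge p\qquad\text{if }L\ge C. \tag{9}$$

Let $h_i=w(m_i)$ and $\Psi(h)=\widehat Q^+(\mathbf x)-\widehat Q^-(\mathbf x)$. The mark sums cancel, so this is indeed a function of $h$. By Lemma 2, $|\Psi|\le\gamma L$. As a function of $h_i$ alone,

$$\Psi=\text{constant}+(h_i-\theta_i^+)^+-(h_i-\theta_i^-)^+ .$$

For $s\in[0,1]$, let $\mathbb P_s$ have density $\prod_i\{1+s(2H(h_i)-1)\}$ with respect to $\mathbb P$. Each $H(h_i)$ is uniform under $\mathbb P$, so $\mathbb P_s$ is a product probability measure. Since $(2H-1)\,dH=-d(H(1-H))$, integration by parts gives

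$$\frac{d}{ds}\mathbb E_s\Psi=\sum_i\mathbb E_s\int_{\theta_i^+}^{\theta_i^-}H(u)(1-H(u))\,du .$$

By the mean value theorem, there is an $s\in[0,C/L]$ at which this derivative is at most $2\gamma L^2/C=2\delta\eta L^2$.

Condition on all marks but the $i$th. By Lemma 2 and the definition of $\eta$, the $\mathbb P_s$-probability that $i$ is undecided is at most

$$2H([\theta_i^+,\theta_i^-])\le2\delta+\frac2\eta\int_{\theta_i^+}^{\theta_i^-}H(u)(1-H(u))\,du .$$

Summing over at most $4L^2$ trees gives $\mathbb E_s|D(\Lambda)|\le12\delta L^2$, whence $\mathbb P_s(E)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le\mathbb P_s(E)^2\le\mathbb P(E)\,(1+s^2/3)^{4L^2}\le\mathbb P(E)\,e^{4C^2/3}.$$

This proves (9).

*Step 2: many scales.* Let $\varepsilon(L)\le4$ be the supremum of $\mathbb E|D(\Lambda)|/L^2$ over all models with the given $K,\alpha,H$ and all squares and locations. Put $k=\lceil2/(\delta\sqrt p)\rceil$ and note that $k\ge C$.

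Divide a square $\Lambda$ of side $kLK$ into $k^2$ squares $\Lambda'$ of side $LK$. By (5),

$$|D(\Lambda)|\le S:=\sum_{\Lambda'}|D(\Lambda')| .$$

The summands are independent and lie in $[0,4L^2]$, so the standard deviation of $S$ is at most $2kL^2$. Let $E$ be the event of Step 1 for $\Lambda$, and let $\pi=\mathbb P(E)\ge p$. By the Cauchy–Schwarz inequality,

$$\mathbb E|D(\Lambda)|\le24\delta(kL)^2\pi+\mathbb E[S\mathbf 1_{E^c}]\le24\delta(kL)^2\pi+(1-\pi)\mathbb ES+2kL^2\sqrt\pi .$$

Our choice of $k$ ensures that $2\sqrt\pi/k\le\delta\pi$. Hence $\mathbb E|D(\Lambda)|/(kL)^2\le25\delta\pi+(1-\pi)\varepsilon(L)$, and therefore

$$\varepsilon(kL)-25\delta\le(1-p)\,(\varepsilon(L)-25\delta)^+ .$$

For $j=\lceil p^{-1}\log(1/\delta)\rceil$, iteration gives $\varepsilon(k^j)\le29\delta$.

If $L\ge k^j/\delta$, fill a square of side $LK$ as far as possible with squares of side $k^jK$. The remainder contains at most $8k^jL\le8\delta L^2$ trees. So (5) gives $\varepsilon(L)\le37\delta$. As $\delta$ is arbitrary, $\varepsilon(L)\to0$.

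For logistic growth, $w''$ is negative and bounded away from zero. If $\nu_0$ has a bounded density, an interval of length $\ell$ then has $H$-mass $O(\sqrt\ell)$. Thus $1/\eta=O(\delta^{-3})$ and $C=O(\delta^{-4})$. It follows that $\log\log(k^j/\delta)=O(\delta^{-8})$, which gives the stated rate. $\square$

Theorem 2 allows us to dispense with the window. Let $B$ be a stationary hard core process on $\mathbb R^2$. For a possibly infinite pattern $\mathbf x$, let $\Phi(\mathbf x)$ consist of the trees $i$ such that

$$w(m_i)>\max J_i(b(x_i,r))\quad\text{for some }r\in\mathbb N,$$

where $b(x_i,r)$ is the closed ball of radius $r$ around the location of $i$. The rule $\Phi$ commutes with translations. Let $Z_0$ be a stationary hard core process, independent of the births and independently marked with law $\nu$. Define $A_t=\Phi(Z_t)$ and $Z_{t+1}=B_{t+1}[A_t]$.

**Corollary 2.** *Assume that $\nu(I)=1$ and that $w(m)$ has a continuous distribution under $\nu$. Then the following hold almost surely.*

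1. *Every tree of every $Z_t$ is decided by some ball around it.*
2. *For every $t$ and every bounded set $\Delta$, there is a radius $r$ with this property. In any window $W\supset b(0,r)$, with initial state $Z_0\cap W$ and births $B_1\cap W,B_2\cap W,\dots$, any optimal policy that fells all survivors retains exactly $A_t\cap\Delta$ in $\Delta$ at time $t$.*

**Proof.** Each $Z_t$ is stationary and, given its locations, has independent marks with law $\nu$. A tree that is decided by a square is decided by a ball containing that square. By Theorem 2, the trees decided by no ball form a stationary process of intensity at most $\varepsilon(L)/K^2$ for every $L$. So almost surely there are none.

The second claim follows by induction on $t$. The finitely many trees of $Z_t\cap\Delta$ are decided by finitely many balls. Let $W$ be large enough to contain these balls and, if $t\ge1$, large enough for the retained patterns at time $t-1$ to agree within distance $K$ of the balls and of $\Delta$. The seedlings in the window then agree with $Z_t$ on the balls and on $\Delta$. By (5) and the definition of a decided tree, every optimal action agrees with $\Phi$ on $\Delta$. $\square$

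## 4. The role of the assumptions

### 4.1 Dimension and variability of the marks

The definitions and Lemma 1 make sense in any dimension. In this subsection and the next we take $g\equiv K$, so that $w(m)=qK-m$ and $I=[0,K]$.

**Proposition 1.** *In $\mathbb R^3$, for every sufficiently small birth intensity $\beta>0$, there are a plantation and a law $\nu_0$ with continuous $H$ such that each tree in each cube is undecided with probability at least $1/2$. In $\mathbb R^2$, there is a plantation of identical trees in which no tree is decided by any square.*

**Proof.** Let the births be the restriction of a stationary hard core process of intensity $\beta$, and give all seedlings mark $K$. Seedlings are then felled at once. Provided the window contains $U(\mathbf x)$,

$$Q(\mathbf a)=\text{constant}-\alpha K\beta\,|U(\mathbf a)| .$$

Place the trees on $\frac{3K}2\mathbb Z^3$. Only the balls around nearest neighbours overlap, and no three overlap. Let $c_0$ and $c_1$ be $\alpha K\beta$ times the volume of a ball and of an overlap, respectively. Take $\beta$ so small that $[c_0-7c_1,c_0+c_1]\subset((q-1)K,qK)$.

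Surround the trees in a cube by their lattice neighbours. If these have mark $0$ they are all retained, and if they have mark $K$ they are all felled. Put $\sigma_i=1$ for a retained tree and $\sigma_i=-1$ for a felled one. Up to a constant,

$$w(\mathbf a)+Q(\mathbf a)=\frac{c_1}4\Big(\sum_{i\sim j}\sigma_i\sigma_j+\sum_if_i\sigma_i\Big),\qquad f_i=6+\frac{2(w(m_i)-c_0)}{c_1}.$$

The optimal actions in the two environments are thus the ground states of an Ising model with plus and minus boundary conditions.

Choose $\nu_0$ so that $f_i=\psi(\epsilon\xi_i)$. Here the $\xi_i$ are independent standard normal variables, and $\psi:\mathbb R\to(-7,7)$ is an increasing homeomorphism equal to the identity on $[-6,6]$. A field of modulus above $6$ forces its spin, so $\psi$ does not alter the ground states.

By Imbrie's theorem [15], in the form of [8, Theorem 1.1], the following holds for small $\epsilon$. In a cube of any size, the central spin of the ground state agrees with the boundary condition with probability at least $3/4$. Enlarging the domain only lowers the plus ground state and raises the minus one, so the same bound holds at every site of every box. The two environments therefore treat a given tree differently with probability at least $1/2$.

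In the plane, use the same construction with $4$ in place of $6$, and choose all marks so that $f_i=0$. Every spin then follows the boundary condition. $\square$

### 4.2 Discounting

Let $W$ be the union of the closed discs of diameter $K$ centred at $\frac{3K}2v$, for $v\in\{1,\dots,N\}^2$. Let $B_t$ consist of the points $\frac{3K}2v+\zeta_t$, all with mark $0$, where the $\zeta_t$ are independent and uniform on the disc of diameter $K$ around the origin. Initially there is one tree, with mark $m_v$, at each centre. Put

$$m^*=\frac{qK}{1+\alpha},\qquad \kappa=\mathbb P\big(\|\zeta_1-\zeta_2+(\tfrac{3K}2,0)\|\le K\big)>0 .$$

The constant $\kappa$ does not depend on the parameters.

**Proposition 2.** *Suppose that $N(1-\alpha)\le\kappa\alpha^2/8$ and that $|m_v-m^*|<m^*/2$ for all $v$. If the mean of the marks exceeds $m^*$, the only optimal action is to fell every tree. If it is below $m^*$, the only optimal action is to retain every tree.*

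**Proof.** Let $y_v(t)$ indicate that a tree is retained in disc $v$ at time $t$. Survivors are felled and a retained tree blocks its own disc, so $y_v(t-1)+y_v(t)\le1$. Say that $v$ *slips* at time $t\ge1$ if this sum is zero. Let $s_t$ be the expected number of slips at time $t$, and let $\Sigma=\sum_{t\ge1}\alpha^ts_t$. Substituting $y_v(t)=1-y_v(t-1)-\mathbf 1\{v\text{ slips at }t\}$ in the left side of (2) shows that the reward is

$$\text{constant}+\sum_v(m^*-m_v)\,y_v(0)-m^*\Sigma . \tag{10}$$

Each of the two uniform actions can be continued without slips.

Let $\mu_t$ be the size of the smaller of the sets $\{v:y_v(t)=0\}$ and $\{v:y_v(t)=1\}$. Then $\mathbb E\mu_t\ge\mu_0-s_1-\dots-s_t$. At time $t$, at least $\mu_t/N$ pairs of adjacent discs disagree. Indeed, if some column is constant, at least $\mu_t/N$ rows are not, and otherwise all $N$ columns contain such a pair.

Suppose that $v,v'$ are adjacent, with $y_v(t)=1$ and $y_{v'}(t)=0$. If neither slips at time $t+1$, then $v'$ retains its seedling and $v$ retains nothing. Independently of $\mathcal F_t$, with probability $\kappa$ the next birth in $v$ lies within distance $K$ of that seedling's location, and then $v$ slips at time $t+2$. Each disc belongs to at most four pairs, so

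$$s_{t+1}+s_{t+2}\ge\frac{\kappa\,\mathbb E\mu_t}{4N}.$$

Multiplying by $\alpha^t$ and summing over $t\ge0$ gives

$$\frac{2\Sigma}{\alpha^2}\ge\frac{\kappa(\mu_0-\Sigma)}{4N(1-\alpha)} .$$

By the assumption on $N$, this implies $\Sigma\ge\mu_0/2$. If $\mu_0\ge1$, switching the minority to the action of the majority changes the sum in (10) by less than $m^*\mu_0/2$. So every mixed action is strictly worse than a uniform one. Comparing the two uniform actions in (10) completes the proof. $\square$

Thus a simultaneous clear-cut can be exactly optimal although there are no fixed costs. Now fix $p_d$ and let $\nu_0$ be uniform on a short interval around $(1-p_d)K/2$, the limit of $m^*$ as $\alpha\to1$. Given a square, choose $N$ so large that the marks outside it can move the mean to either side of $m^*$. For $\alpha$ close to one, every tree in the square is then undecided. Hence the function $\varepsilon$ in Theorem 2 cannot be chosen independently of $\alpha$.

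### 4.3 Length of the rotation

**Proposition 3.** *There are fixed $K,\alpha,p_d,g,\nu$ with $\nu(I)=1$ for which it is NP-hard to compute $v^*_\alpha(\mathbf x)$ within an additive error of $1/3$. The input consists of the window, an explicitly given birth process of constant intensity, and a pattern $\mathbf x$ all of whose marks satisfy $g(m)\in I$.*

**Proof.** Take $K=4000$, $\alpha=p_d=1/2$, and let $\nu$ be the point mass at $0$. Let $g$ equal $192$ on $[0,192]$, $500$ on $[200,250]$ and $4000$ on $[500,4000]$, with linear interpolation in between. Then $0,500\in I$, while $w(0)=48$ and $w(500)=500$.

Computing the independence number of a planar graph of maximum degree three is NP-hard [13]. As in reductions for unit disc graphs [5], draw such a graph in polynomial time with its edges along disjoint grid paths [23]. Use a grid of spacing $19.6K$. Divide one grid segment of each edge into seven equal parts and all the others into eight. Every edge gains an even number of vertices, so the independence number grows by half the number of new vertices. Call the new graph $G$. Its edges are straight and have length $2.45K$ or $2.8K$.

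At each of the two trisection points of every edge, centre a square of side $K/100$. The window consists of these squares and the vertices of $G$. At each epoch, every edge independently receives one birth, uniform on the union of its two squares. Each square lies entirely within distance $K$ of its partner and of the nearer end vertex. It is more than $K$ away from all other squares and vertices. Place a tree with mark $m_v=249-9\deg(v)$ at each vertex $v$.

From time $1$ on, all marks lie in $I$ and Lemma 1 applies. The function $Q$ is a sum over edges. An edge contributes $16$ if a tree in one of its squares is retained. Otherwise it contributes $32-8k$, where $k$ is the number of retained end vertices. To verify the fixed point equation, note that an edge with an established seedling is worth $48+16=64$ and an empty one $32$, and that

$$\tfrac12\cdot32=16,\qquad \tfrac12\big\{(1-\tfrac k2)\,64+\tfrac k2\cdot32\big\}=32-8k .$$

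At time $1$, retaining a seedling gains $48$ and costs at most $16$. Retaining a surviving vertex tree gains $500$ and costs at most $24$. So all trees are retained at that time.

Now retain $\mathbf a$ at time $0$. Each tree of $\mathbf a$ forgoes $m_v$ and yields $q(500+500)=250$. An edge with $k$ end vertices in $\mathbf a$ has on average $k/2$ surviving ones, and so yields

$$\tfrac12\big\{(1-\tfrac k2)\,64+\tfrac k2(32-4k)\big\}=32-9k-2\cdot\mathbf 1\{k=2\}.$$

Let $e(\mathbf a)$ be the number of edges with both ends in $\mathbf a$. Summing up,

$$v^*_\alpha(\mathbf x)=M(\mathbf x)+32\,e(\mathbf x)+\max_{\mathbf a\subset\mathbf x}\{|\mathbf a|-2e(\mathbf a)\}.$$

The maximum is the independence number of $G$. $\square$

Consequently, Corollary 1 does not extend to trees that need one more period, unless every problem in NP has a randomised quasi-polynomial algorithm.

## 5. Conclusion

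For hard core births with short rotation, we expressed the optimal reward as a minimum over rents and reduced its approximation to a minimum cut. When the gains from waiting are continuously distributed, we showed that the exact optimal decisions in the plane are local at every birth intensity and every discount factor below one. For stationary births, they define one policy on the whole plane.

Assumption (S) is a real restriction. Without it, supermodularity can fail, as the proof of Proposition 3 shows, and our results do not decide whether locality persists. The rate in Theorem 2 is slow. For the planar random field Ising model, which is a special case by the construction in Section 4.1, the decay is exponential [7]. It would be interesting to know whether this holds throughout the short rotation model, and how the range of the optimal policy grows as $\alpha$ tends to one.
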